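\documentclass{amsart}

\usepackage{amssymb, amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hgt}{\operatorname{ht}}

\begin{document}

\title[The random length of the Fibonacci manipulator]{The random length of the Fibonacci manipulator loses dimension at exactly one scaling ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We drive the Fibonacci manipulator of Lai, Loreti and Vellucci by independent fair coin tosses and study the law $\mu_q$ of its total length $\sum u_kf_kq^{-k}$, where $q$ exceeds the Golden Ratio $\varphi$. We prove that $\mu_q$ has dimension $\min\{1,\log 2/\log(q/\varphi)\}$ for every $q\neq\varphi^2$, and smaller dimension for $q=\varphi^2$. So only one of the infinitely many dimension drops of Bernoulli convolutions survives the passage from geometric to Fibonacci weights. The proof rests on a sharp linear bound for those drops. We also show that the Fourier transform of $\mu_q$ vanishes at infinity if and only if $q$ is not an integer power of $\varphi$.
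\end{abstract}

\maketitle

\section{Introduction}

This paper asks how the binary controls of a Fibonacci manipulator are distributed over the lengths that they produce. The manipulator was introduced by Lai, Loreti and Vellucci \cite{LLV}. Its $k$-th link is either retracted or extended to the length $f_k/q^k$, where $f_k$ is the $k$-th Fibonacci number and $q>\varphi=(1+\sqrt5)/2$ is a scaling ratio. The set of attainable total lengths is studied in \cite{LLV} and \cite{Lai}; see \cite{BKL} for related expansions.

That set does not tell how many controls lead near a given target. This information is what the workspace density method of Ebert-Uphoff and Chirikjian \cite{EC}, one of the motivations of \cite{LLV}, requires. We therefore choose the controls at random and ask: \emph{for which $q$ does the total length concentrate on a set of smaller dimension than the number of controls predicts?}

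For links of geometric length $\beta^{-k}$, with $1<\beta<2$, the law of the total length is the Bernoulli convolution $\nu_\beta$; see \cite{PSS}. If $\beta$ is a Pisot number, then $\nu_\beta$ is singular \cite{Erd} and has dimension less than one \cite{Gar}. The dimension is one for transcendental $\beta$ \cite{Var}, and for algebraic $\beta$ it is given by an entropy rate \cite{Hoc}. Quartic Salem numbers were recently shown to be singular parameters \cite{OAI}, and to have dimension less than one \cite{CFMZ1}. The set of dimension drops is thus infinite and larger than the set of Pisot numbers in $(1,2)$. To our knowledge, no explicit description of it is known.

The lengths $f_k/q^k$ differ from a geometric sequence with $\beta=q/\varphi$ by an exponentially small relative error, so one might expect the same exceptions. We show that all but one of them disappear. Random perturbations of the weights are known to have a smoothing effect \cite{PSiS}; here the perturbation is deterministic and is part of the model.

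\vskip0.5cm
Our main tools are the dimension formula of Feng and Hu \cite{FH} and Py\"or\"al\"a's theorem on projections of diagonal self-affine measures \cite{Pyo}. Under an irrationality condition, they reduce the problem to an inequality for $\dim\nu_\beta$ that has to hold for every $\beta$. The closest earlier estimates are those of Kleptsyn, Pollicott and Vytnova \cite{KPV} and of Feng and Feng \cite{FF}, which include uniform lower bounds and asymptotic bounds as $\beta\to2$. We use the uniform bound and the conditional entropy method of \cite{FF}, and we find the optimal constant. The ratios that violate the irrationality condition need separate arguments, and the exception is one of them.

\subsection{Brief description of the main results}

Let $\mu_q$ be the law of the total length under independent fair controls. Theorem \ref{main} states that
$$\dim\mu_q=\min\left\{1,\frac{\log 2}{\log(q/\varphi)}\right\}\quad\text{if and only if}\quad q\neq\varphi^2 .$$
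In the exceptional design, consecutive links are asymptotically in golden proportion. Theorem \ref{fourier} is the counterpart of the Erd\H os--Salem theorem: $\widehat\mu_q$ vanishes at infinity exactly when $q$ is not an integer power of $\varphi$.

The reason for Theorem \ref{main} is that the information lost in the geometric sum reappears, at a finer scale, in the second term of Binet's formula. Whether this repairs the whole loss is a quantitative question. It is settled by Theorem \ref{sharp}:
$$1-\dim\nu_\beta\leq\Big(2-\frac1{\log 2}\Big)\log\frac2\beta\qquad\text{for all }\beta\in(1,2),$$
and the constant cannot be lowered.

The same inequality gives a threshold for all weights of the form $\beta^{-k}(1+t\rho^k)$, with $t\neq0$ and $0<|\rho|\leq1/2$. By Theorem \ref{threshold}, the dimension drops for only finitely many $\beta\in(1,2)$ if and only if
$$1/|\rho|\leq 2^{1/(2\log 2-1)}=6.015\ldots$$
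The Fibonacci and Pell sequences satisfy this condition. The even-indexed Fibonacci numbers do not, and as a consequence the full-rotation configurations with right angles have infinitely many exceptional ratios.

Finally, Proposition \ref{density} transfers known results on densities, from \cite{Shm} and the preprint \cite{CFMZ2}, to $\mu_q$. We do not prove that $\mu_q$ has a density whenever it has dimension one.

\subsection{Organization of the paper}
Section \ref{smodel} describes the random model and states the results about it. Section \ref{saux} introduces an auxiliary family of measures and proves two estimates for it. Section \ref{sifs} computes dimensions through a planar Iterated Function System. Section \ref{sfourier} studies the Fourier transform and completes the proofs.

\tableofcontents

\section{A snake-like robot with random controls}\label{smodel}

As in \cite{LLV}, let $f_0=f_1=1$ and $f_{k+2}=f_{k+1}+f_k$. For $q>\varphi$ and $\mathbf u=(u_k)\in\{0,1\}^\infty$, the total length of the robot is
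$$L(\mathbf u)=\sum_{k=0}^\infty u_k\ell_k,\qquad \ell_k:=\frac{f_k}{q^k}.$$
From now on the $u_k$ are independent and take each value with probability $1/2$, and $\mu_q$ is the law of $L(\mathbf u)$. For a probability measure $\mu$ we set
$$\dim\mu:=\inf\{\dim_H E\mid E\text{ Borel},\ \mu(E)>0\},$$
and on the line $\widehat\mu(\xi):=\int e^{2\pi i\xi x}d\mu(x)$. Logarithms are natural.

The first $n$ controls determine $L(\mathbf u)$ up to $O((\varphi/q)^n)$. Hence
\begin{equation}\label{upper}
\dim\mu_q\leq D(q):=\min\left\{1,\frac{\log2}{\log(q/\varphi)}\right\}.
\end{equation}

\begin{theorem}\label{main}
If $q>\varphi$ and $q\neq\varphi^2$, then $\dim\mu_q=D(q)$. If $q=\varphi^2$, then $\mu_q$ gives full mass to a set of Hausdorff dimension less than $1=D(\varphi^2)$.
\end{theorem}

\begin{remark}
Since $\varphi^2<1+\sqrt3$, the attainable lengths for $q=\varphi^2$ form an interval \cite{LLV}. The exception therefore cannot be seen in the reachable set.
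\end{remark}

\begin{theorem}\label{fourier}
Let $q>\varphi$. Then $\widehat\mu_q(\xi)\to0$ as $|\xi|\to\infty$ if and only if $q\notin\{\varphi^2,\varphi^3,\varphi^4,\dots\}$.
\end{theorem}

\begin{proposition}\label{density}
The measure $\mu_q$ is absolutely continuous for all $q\in(\varphi,2\varphi)$ outside a set of Hausdorff dimension zero, and for all rational $q$ in this interval.
\end{proposition}

The three statements are proved in Sections \ref{pmain}, \ref{pfourier} and \ref{pdensity}, respectively.

\section{A perturbed Bernoulli convolution}\label{saux}

For real $\theta$ with $|\theta|>1$ put $X_\theta:=\sum_{k\geq0}u_k\theta^{-k}$. Fix real numbers $t\neq0$ and $\rho$ with $0<|\rho|\leq1/2$, and let $\kappa:=1/|\rho|$. For $\beta>1$ set $\gamma:=\beta/\rho$, so that $|\gamma|=\kappa\beta>2$. We denote by $\eta_\beta$ the law of
$$Y:=\sum_{k=0}^\infty u_ka_k=X_\beta+tX_\gamma,\qquad a_k:=\beta^{-k}(1+t\rho^k).$$
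Binet's formula reads
\begin{equation}\label{binet}
\sqrt5\,f_k=\varphi^{k+1}+(-1)^k\varphi^{-k-1}.
\end{equation}
It shows that $L(\mathbf u)=\varphi Y/\sqrt5$ for the choice
\begin{equation}\label{F}\tag{F}
\beta=q/\varphi,\qquad \gamma=-q\varphi,\qquad t=\varphi^{-2},\qquad\rho=-\varphi^{-2},\qquad \kappa=\varphi^2 .
\end{equation}

Define
$$c_*:=2-\frac1{\log2}=0.557\ldots,\qquad \kappa_*:=e^{1/c_*}=6.015\ldots$$
For $n\geq2$, the multinacci number $\tau_n$ is the root in $(1,2)$ of $x^n=x^{n-1}+\dots+x+1$.

\begin{theorem}\label{threshold}
Let $t\neq0$, $0<|\rho|\leq 1/2$ and $\mathcal E:=\{\beta\in(1,2)\mid\dim\eta_\beta<1\}$.
\begin{enumerate}
\item If $\kappa\leq\kappa_*$, then $\mathcal E$ is finite, and each of its elements is a rational power of $\kappa$ lying in $\QQ(\kappa)$.
\item If $\kappa>\kappa_*$, then $\mathcal E$ is infinite. For all large $n$, the measure $\eta_{\tau_n}$ gives full mass to a set of dimension less than one.
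\end{enumerate}
\end{theorem}

The proof is given in Section \ref{pthreshold}.

\subsection{Some known facts about Bernoulli convolutions}

Let $\nu_\beta$ be the law of $X_\beta$, let $d(\beta):=\dim\nu_\beta$, and let $H$ denote Shannon entropy. A measure $\mu$ is \emph{exact dimensional} if $\log\mu(B(x,r))/\log r\to\dim\mu$ as $r\to0$, for $\mu$-almost every $x$. We use the following results.

\begin{itemize}
\item[(B1)] For $\beta>1$, the measure $\nu_\beta$ is exact dimensional and
$$d(\beta)\log\beta=\log2-H(u_0\mid X_\beta)$$
\cite[Theorem 2.8]{FH}. In particular $d(\beta)=\log2/\log\beta$ for $\beta\geq2$.
\item[(B2)] For $\beta\in(1,2)$ one has $d(\beta)\geq0.98$ \cite[Theorem 1.2]{FF}. The proof of this bound is computer-assisted.
\item[(B3)] For algebraic $\beta\in(1,2)$ one has $d(\beta)=\min\{1,h(\beta)/\log\beta\}$, where $h(\beta):=\lim_n\frac1nH(\sum_{k<n}u_k\beta^{-k})$. This is due to Hochman \cite{Hoc}; see \cite{BV} for this formulation.
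\item[(B4)] For transcendental $\beta\in(1,2)$ one has $d(\beta)=1$ \cite{Var}.
\end{itemize}

\subsection{A sharp bound for the dimension drop}

\begin{theorem}\label{sharp}
For every $\beta\in(1,2)$,
\begin{equation}\label{linear}
1-d(\beta)\leq c_*\log(2/\beta).
\end{equation}
Moreover $(1-d(\tau_n))/\log(2/\tau_n)\to c_*$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Put $s:=\log(2/\beta)$. If $\beta\leq1.9$, then $c_*s>0.028$ and (\ref{linear}) follows from (B2). Assume then $1.9<\beta<2$, so that $s<0.06$.

As in \cite{FF}, we bound the conditional entropy by the mass of the overlap. The variable
$$\tilde X:=(\beta-1)\sum_{k\geq0}u_k\beta^{-k-1}\in[0,1]$$
is symmetric about $1/2$. It equals $(1-1/\beta)u_0+\tilde X'/\beta$, where $\tilde X'$ is a copy of $\tilde X$ independent of $u_0$. So $\tilde X$ determines $u_0$ unless it lies in $[1-1/\beta,1/\beta]$. This event has probability
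$$\tfrac12\PP(\tilde X'\geq\beta-1)+\tfrac12\PP(\tilde X'\leq2-\beta)=\PP(\tilde X\leq2-\beta).$$

Suppose that $\tilde X\leq2-\beta$. Then $u_0=u_1=0$, because $(\beta-1)\beta^{-2}>0.2>2-\beta$. Furthermore
$$8(\beta-1)-\beta^3=(2-\beta)(\beta^2+2\beta-4)>0,$$
so $(\beta-1)\beta^{-j}\geq2^{-j}$ for all $j\geq3$. Hence the variable $U:=\sum u_k2^{-k-1}$, which is uniform on $[0,1]$, satisfies $U\leq\tilde X\leq2-\beta$.

It follows that $\PP(\tilde X\leq2-\beta)\leq2-\beta$, and so $H(u_0\mid X_\beta)\leq(2-\beta)\log2$. We now use (B1), the bound $\beta=2e^{-s}\geq2-2s+s^2-s^3/3$, and $(1-s/3)\log2>c_*$:
\begin{align*}
d(\beta)\log\beta\geq(\beta-1)\log2&\geq(1-2s)\log2+c_*s^2\\
&=(\log2-s)(1-c_*s).
\end{align*}
The last equality holds because $1+c_*\log2=2\log2$. Since $\log2-s=\log\beta$, this proves (\ref{linear}).

Now let $\beta=\tau_n$. Exact formulas for $d(\tau_n)$ are known \cite{GKT}, but a direct estimate is enough. From $2-\tau_n=\tau_n^{-n}\leq\varphi^{-n}$ we get $(\tau_n/2)^n\to1$, and then $s\sim2^{-n-1}$. The words $10^n$ and $01^n$ have the same value in base $\tau_n$. Let $\mathbf v$ be obtained from $\mathbf u$ by replacing the prefix $10^n$, if it occurs, with $01^n$. Then $X_\beta$ is a function of $\mathbf v$. With probability $2^{-n}$ the sequence $\mathbf v$ begins with $01^n$, and in that case $u_0$ is a fair coin given $\mathbf v$. Hence $H(u_0\mid X_\beta)\geq2^{-n}\log2$, and by (B1)
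$$(1-d(\beta))\log\beta=H(u_0\mid X_\beta)-s\geq(2\log2-1+o(1))\,s.$$
Together with (\ref{linear}), this gives the limit.
\end{proof}

\subsection{The perturbation never lowers the dimension}

The next proof is an elementary variant of the local entropy method of Hochman and Shmerkin \cite{HoS}.

\begin{lemma}\label{compare}
For every $\beta>1$ one has $\dim\eta_\beta\geq d(\beta)$.
\end{lemma}

\begin{proof}
Fix $0<s<d(\beta)$ and $0<\varepsilon<1/2$, and put $M:=\beta/(\beta-1)$. For $w\in\{0,1\}^m$ write $[w]:=\sum_{k<m}w_k\beta^{-k}$, and let $W$ be a uniformly random word of length $m$. Call $w$ \emph{good} if
$$\PP\big(|[W]-[w]|\leq(M+2)\beta^{-m}\big)\leq\beta^{-sm}.$$
If $\mathbf u$ begins with $w$, the left side is at most $\nu_\beta(B(X_\beta(\mathbf u),(2M+2)\beta^{-m}))$. By exact dimensionality, $W$ is good with probability at least $1-\varepsilon$ for all large $m$. Fix such an $m$, with $2\beta^{-sm}<1$.

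Cut $\mathbf u$ into blocks $W_0,W_1,\dots$ of length $m$. Let $\mathcal G$ be the $\sigma$-algebra that records which blocks are good and the values of the other blocks. Given $\mathcal G$, the good blocks are independent and uniform among the good words.

Choose $i_0$ with $2|t|\kappa^{-mi_0}\leq\beta^{-m}$. Let $I$ be an interval of length $\beta^{-mn}$ and let $i_0\leq i<n$. If two controls share the blocks $W_0,\dots,W_{i-1}$ and both give $Y\in I$, then their next blocks satisfy
$$\beta^{-mi}\big|[W_i]-[W_i']\big|\leq\beta^{-mn}+M\beta^{-m(i+1)}+2|t||\gamma|^{-mi}\leq(M+2)\beta^{-m(i+1)}.$$
So, given $\mathcal G$ and the earlier blocks, a good block $W_i$ is compatible with $Y\in I$ with probability at most $2\beta^{-sm}$. Therefore
$$\PP(Y\in I\mid\mathcal G)\leq(2\beta^{-sm})^{g_n},$$
where $g_n$ is the number of good blocks with $i_0\leq i<n$.

Almost surely $\lim g_n/n\geq1-\varepsilon$. By the mass distribution principle, the conditional law of $Y$ then vanishes on all Borel sets of dimension less than
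$$(1-\varepsilon)\Big(s-\frac{\log2}{m\log\beta}\Big).$$
Taking expectations, so does $\eta_\beta$. Finally let $m\to\infty$, $\varepsilon\to0$ and $s\to d(\beta)$.
\end{proof}

\section{Computation of the dimension via Iterated Function Systems}\label{sifs}

\subsection{The law of the length is a projection of a self-affine measure}

Let $\zeta_\beta$ be the law of $(X_\beta,tX_\gamma)$. It is the self-affine measure with equal weights for the maps
$$(x,y)\mapsto(x/\beta+u,\ y/\gamma+tu),\qquad u\in\{0,1\},$$
and $\eta_\beta$ is its image under $(x,y)\mapsto x+y$. In the case (\ref{F}), the numbers $1/\beta$ and $1/\gamma$ are the eigenvalues of the matrix $A(q)$ of \cite{LLV}, and the support of $\zeta_\beta$ is a linear image of the attractor $Q_\infty(q)$ studied there.

\begin{proposition}\label{planar}
The measure $\zeta_\beta$ is exact dimensional and
\begin{equation}\label{LY}
\dim\zeta_\beta=1+\frac{\log(2/\beta)-(1-d(\beta))\log\kappa}{\log(\kappa\beta)}.
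\end{equation}
If $\beta$ is not a rational power of $\kappa$, then $\dim\eta_\beta=\min\{1,\dim\zeta_\beta\}$.
\end{proposition}

\begin{proof}
The system is a direct product of two systems of similarities, with Lyapunov exponents $\log\beta<\log|\gamma|$. For such a product, \cite[Theorem 2.11]{FH} gives exact dimensionality and
$$\dim\zeta_\beta=\frac{h_1}{\log\beta}+\frac{h_2-h_1}{\log|\gamma|},$$
where $h_1=\log2-H(u_0\mid X_\beta)$ and $h_2=\log2-H(u_0\mid X_\beta,X_\gamma)$. By (B1), $h_1=d(\beta)\log\beta$. Since $|\gamma|>2$, the value of $X_\gamma$ determines $\mathbf u$, so $h_2=\log2$. Rearranging gives (\ref{LY}).

For the second claim we apply \cite[Theorem 1.1]{Pyo}. For a system with common linear part $\operatorname{diag}(\lambda_1,\lambda_2)$, where $0<|\lambda_i|<1$ and $\log|\lambda_1|/\log|\lambda_2|\notin\QQ$, it states that the image of any self-affine measure $\zeta$ under $(x,y)\mapsto x+y$ has dimension $\min\{1,\dim\zeta\}$. No separation condition is required. Here $\log|\gamma|/\log\beta=1+\log\kappa/\log\beta$ is irrational by assumption.
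\end{proof}

\subsection{Proof of Theorem \ref{threshold}}\label{pthreshold}

Suppose first that $\kappa>\kappa_*$, that is, $c_*\log\kappa>1$. By Theorem \ref{sharp} and (\ref{LY}), $\dim\zeta_{\tau_n}<1$ for all large $n$. An exact dimensional measure is carried by a set of its own dimension, and projections do not increase dimension. This proves (2).

Now let $\kappa\leq\kappa_*$ and $\beta\in\mathcal E$. By (\ref{linear}) and (\ref{LY}), $\dim\zeta_\beta\geq1$. Proposition \ref{planar} then forces $\beta=\kappa^r$ with $r\in\QQ$, and $0<r<1$ because $\beta<2\leq\kappa$. By Lemma \ref{compare}, $d(\beta)<1$. Hence $\beta$ and $\kappa$ are algebraic, by (B4).

Let $K:=\QQ(\kappa)\subset\RR$ and $b:=[K(\beta):K]$. We show that $b=1$, following the treatment of radicals by Hare and Sidorov \cite{HaS}. Some power of $\beta$ lies in $K$, so all conjugates of $\beta$ over $K$ have modulus $\beta$. Their product lies in $K$, whence $\theta:=\beta^b\in K$. Write
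$$\sum_{k<bn}u_k\beta^{-k}=\sum_{j=0}^{b-1}\beta^{-j}\sum_{k<n}u_{bk+j}\theta^{-k}.$$
The numbers $1,\beta^{-1},\dots,\beta^{1-b}$ are linearly independent over $K$. So the left side determines the $b$ inner sums, which are independent random variables. It follows that $h(\beta)=h(\theta)$.

Assume $b\geq2$. If $\theta\geq2$, then $h(\theta)=\log2>\log\beta$. If $\theta<2$, then (B2) and (B3) give $h(\theta)\geq0.98\,b\log\beta>\log\beta$. In both cases (B3) yields $d(\beta)=1$, a contradiction. Hence $\beta\in K$.

Finally, let $\hgt$ denote the absolute logarithmic Weil height. Then $\hgt(\beta)=r\hgt(\kappa)\leq\hgt(\kappa)$. By Northcott's theorem, a number field has finitely many elements of bounded height, so $\mathcal E$ is finite. \qed

\begin{example}[Fibonacci and Pell weights]\label{exfib}
In the case (\ref{F}) one has $\kappa=\varphi^2<\kappa_*$. A rational power of $\varphi$ lying in $\QQ(\sqrt5)$ is a positive unit, hence an integer power of the fundamental unit $\varphi$. Therefore $\mathcal E\subseteq\{\varphi\}$.

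If the $f_k$ are replaced by the Pell numbers $1,2,5,12,\dots$, then $\kappa=(1+\sqrt2)^2=5.82\ldots<\kappa_*$. The fundamental unit $1+\sqrt2$ exceeds $2$, so $\mathcal E$ is empty.
\end{example}

\begin{example}[Full rotation with right angles]\label{exright}
In the full-rotation configurations of \cite{LLV} with angle $\pi/2$, the end effector is at $\sum u_kf_k(iq)^{-k}$. Counting controls predicts dimension $2$ for $q<\sqrt2\,\varphi$. The real part is $\sum(-1)^ku_{2k}f_{2k}q^{-2k}$. Replacing $u_{2k}$ by $1-u_{2k}$ for odd $k$ and using (\ref{binet}), we see that its law is an affine image of $\eta_\beta$ with
$$\beta=(q/\varphi)^2,\qquad t=\varphi^{-2},\qquad\rho=\varphi^{-4}.$$
Here $\kappa=\varphi^4=6.85\ldots>\kappa_*$. So for $q=\varphi\sqrt{\tau_n}$ and all large $n$, the end effector lies almost surely in a set $E\times\RR$ with $\dim_HE<1$. This set has dimension less than $2$.
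\end{example}

\section{The Fourier transform of the total length}\label{sfourier}

Throughout this section the parameters are those of (\ref{F}), and $\|x\|$ is the distance from $x$ to $\ZZ$. We use the identity $|\widehat\mu_q(\xi)|=\prod_k|\cos\pi\xi\ell_k|$ and the bound $|\cos\pi x|\leq e^{-\|x\|^2}$.

\subsection{Powers of the Golden Ratio}

When $q$ is a power of $\varphi$, the argument of Erd\H os \cite{Erd} applies to both terms of (\ref{binet}) at once.

\begin{lemma}\label{nodecay}
If $q=\varphi^p$ for an integer $p\geq2$, then $\liminf_{N\to\infty}|\widehat\mu_q(\sqrt5\,\varphi^N)|>0$.
\end{lemma}

\begin{proof}
By (\ref{binet}), $z_{N,k}:=\sqrt5\,\varphi^N\ell_k=\varphi^{i_k}+(-1)^k\varphi^{j_k}$, where
$$i_k=N+1-(p-1)k,\qquad j_k=N-1-(p+1)k.$$
Since $\varphi^j+(-\varphi)^{-j}\in\ZZ$, one has $\|\varphi^j\|\leq\varphi^{-|j|}$ for all $j\in\ZZ$. Hence
\begin{equation}\label{z}
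\|z_{N,k}\|\leq\varphi^{-|N+1-(p-1)k|}+\varphi^{-|N-1-(p+1)k|}.
\end{equation}
In particular $\sum_k\|z_{N,k}\|$ is bounded in $N$. If $|i_k|,|j_k|\geq5$, then $\|z_{N,k}\|<1/4$. So the product of $|\cos\pi z_{N,k}|$ over these $k$ is bounded below by a positive constant.

At most $18$ indices $k$ remain, and they tend to infinity with $N$. For each of them one exponent lies in $[-4,4]$, and the other tends to $\pm\infty$ because $i_k-j_k=2k+2$. Thus $z_{N,k}\equiv\pm\varphi^j+o(1)$ modulo $1$, with $|j|\leq4$. The algebraic integer $\varphi^j$ is not in $\frac12+\ZZ$, so these factors also stay away from zero.
\end{proof}

\subsubsection{Proof of Theorem \ref{main}}\label{pmain}

If $q\geq2\varphi$, the claim follows from (\ref{upper}), Lemma \ref{compare} and (B1). If $q<2\varphi$ and $q\neq\varphi^2$, it follows from Example \ref{exfib}.

Let $q=\varphi^2$, $Z:=\sqrt5\,L(\mathbf u)$ and $\theta:=\varphi^3>4$. We shall find lacunary sums that are large at $Z$ almost surely, but are large only on sets of exponentially small Lebesgue measure. Choose phases $\alpha_j$ with $\EE\cos(2\pi\theta^jZ+\alpha_j)=|\widehat\mu_q(\sqrt5\,\theta^j)|$, and put
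$$T_n(x):=\sum_{j=1}^n\cos(2\pi\theta^jx+\alpha_j).$$
By Lemma \ref{nodecay}, there is $c\in(0,1)$ such that $\EE T_n(Z)\geq cn$ for all large $n$.

Changing the single control $u_k$ changes $T_n(Z)$ by at most
$$b_k:=2\pi\sum_{j=1}^n\|z_{3j,k}\|.$$
By (\ref{z}), $\sup_kb_k=O(1)$ and $\sum_kb_k=O(n)$, so $\sum_kb_k^2=O(n)$. The Azuma--Hoeffding inequality shows that $\PP(T_n(Z)<3cn/4)$ decays exponentially in $n$. Let $J$ be a compact interval containing the range of $Z$, and set
$$A_n:=\{x\in J\mid T_n(x)\geq3cn/4\},\qquad A:=\bigcup_N\bigcap_{n\geq N}A_n.$$
By the Borel--Cantelli lemma, $Z\in A$ almost surely.

We bound the size of $A_n$ by the classical device of a Riesz product. Take an integrable $w\geq0$ such that $w\geq1$ on $J':=J+[-1,1]$ and $\widehat w$ is supported in $[-1,1]$; a multiple of a dilated Fej\'er kernel will do. Every nontrivial sum $\sum_{j\geq1}\varepsilon_j\theta^j$ with $\varepsilon_j\in\{0,\pm1\}$ has modulus greater than $2$. Consequently
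$$\int w(x)\prod_{j=1}^n\Big(1+\frac c4\cos(2\pi\theta^jx+\alpha_j)\Big)dx=\int w(x)\,dx.$$
Since $1+y\geq e^{y-y^2}$ for $|y|\leq1/2$, the product is at least $e^{c^2n/16}$ wherever $T_n\geq cn/2$. So the set $\{x\in J'\mid T_n(x)\geq cn/2\}$ has measure $O(e^{-c^2n/16})$.

As $|T_n'|\leq4\pi\theta^n$, for large $n$ this set contains every interval of length $\theta^{-n}$ that meets $A_n$. Hence $A_n$ is covered by $O(\theta^ne^{-c^2n/16})$ such intervals, and
$$\dim_HA\leq1-\frac{c^2}{16\log\theta}<1.$$
The set $A/\sqrt5$ has full $\mu_q$-measure, which completes the proof. \qed

\subsection{The remaining scaling ratios}

We use the rounding device of the Erd\H os--Kahane argument; see \cite{PSS}. Let $\theta>1$ be algebraic, with minimal polynomial $P(X)=\sum_{l=0}^rp_lX^l\in\ZZ[X]$, and write $P(X)=(X-\theta)\sum_{l<r}c_lX^l$. For $\xi=x\theta^n$, with $1\leq x<\theta$ and $n\geq r$, let $K_j$ be an integer nearest to $x\theta^j$ and put
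$$E_\theta(\xi):=\sum_{k\geq0}\|\xi\theta^{-k}\|^2,\qquad y_j:=\frac1{P'(\theta)}\sum_{l<r}c_lK_{j+l}.$$
Call $j\in[0,n-r]$ a \emph{break} if $\sum_lp_lK_{j+l}\neq0$.

\begin{lemma}\label{breaks}
The number of breaks is $O(E_\theta(\xi))$, and $y_j=x\theta^j+O(1)$, with constants depending only on $\theta$. If $j\in[0,n-r]$ is not a break, then $y_{j+1}=\theta y_j$.
\end{lemma}

\begin{proof}
Since $\sum_lp_lx\theta^{j+l}=0$, a break at $j$ forces $\|x\theta^{j+l}\|\geq1/\sum_i|p_i|$ for some $l\leq r$. This gives the first claim. The others follow from the identities $\sum_lc_l\theta^l=P'(\theta)$ and $P'(\theta)(y_{j+1}-\theta y_j)=\sum_lp_lK_{j+l}$.
\end{proof}

The next lemma is a version, with algebraic coefficients, of a theorem of Senge and Straus \cite{SS}. We prove it by Stewart's method \cite{Ste}. It uses the following form of the Baker--W\"ustholz theorem \cite{BW}. Let $\omega_1,\omega_2,\omega_3$ be positive elements of a fixed real number field, and let $b_i$ be integers with $|b_i|\leq B$, where $B\geq3$. If $\Lambda:=\sum b_i\log\omega_i\neq0$, then
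\begin{equation}\label{baker}
\log|\Lambda|\geq-C\log B\prod_i\max\{1,\hgt(\omega_i)\},
\end{equation}
where $C$ depends only on the field.

\begin{lemma}\label{twobases}
Let $\theta_1,\theta_2>1$ be multiplicatively independent algebraic numbers, and let $t_1,t_2>0$ be algebraic. Then $E_{\theta_1}(t_1\xi)+E_{\theta_2}(t_2\xi)\to\infty$ as $\xi\to+\infty$.
\end{lemma}

\begin{proof}
Suppose that the sum is bounded along a sequence $\xi\to\infty$. Write $t_i\xi=x_i\theta_i^{n_i}$ with $1\leq x_i<\theta_i$, and put $G:=\lceil\log\log\xi\rceil^2$. By Lemma \ref{breaks}, the two progressions have a bounded number of breaks. So there is $g=G^j$, with $j\geq0$ bounded, such that neither has a break in $[g,gG)$. Note that $gG=o(\log\xi)$, while $n_i$ is comparable to $\log\xi$.

Let $\alpha_i$ be the number $y_g\theta_i^{-g}$ of the $i$-th progression. It lies in $\QQ(\theta_i)$ and has height $O(g)$. It also equals $y_{gG}\theta_i^{-gG}$, so $\alpha_i=x_i+O(\theta_i^{-gG})$, and $\alpha_i>0$ for large $\xi$. Therefore
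$$\Lambda:=\log\frac{\alpha_1t_2}{\alpha_2t_1}+n_1\log\theta_1-n_2\log\theta_2=\log\frac{\alpha_1}{x_1}-\log\frac{\alpha_2}{x_2}=O(e^{-cgG})$$
for some $c>0$.

By multiplicative independence and Dirichlet's $S$-unit theorem, the height of $\theta_1^{n_1}\theta_2^{-n_2}$ is at least a positive multiple of $n_1+n_2$. The height of $\alpha_1t_2/(\alpha_2t_1)$ is $O(g)=o(\log\xi)$. Hence $\Lambda\neq0$ for large $\xi$. Now (\ref{baker}) gives $\log|\Lambda|\geq-C'g\log\log\xi$, which contradicts the choice of $G$.
\end{proof}

\subsubsection{Proof of Theorem \ref{fourier}}\label{pfourier}

Lemma \ref{nodecay} gives one implication. For the other, suppose that $\widehat\mu_q$ does not vanish at infinity. Then $\sum_k\|\xi a_k\|^2$ is bounded along a sequence $\xi\to+\infty$.

We begin with Salem's argument \cite{Sal}. Write $\xi=x\beta^n$ with $1\leq x<\beta$, and pass to a subsequence on which $x\to x_0$. For fixed $j\geq0$,
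$$\xi a_{n-j}=x\beta^j(1+t\rho^{n-j})\to x_0\beta^j.$$
Fatou's lemma gives $\sum_j\|x_0\beta^j\|^2<\infty$. By Pisot's theorem \cite{Sal}, this implies that $\beta$ is a Pisot number, that is, an algebraic integer whose other conjugates lie in the open unit disc.

Let $P=\sum_{l\leq r}p_lX^l$ be the minimal polynomial of $\beta$. Then
$$\sum_{l=0}^rp_la_{k+r-l}=t\gamma^{-k-r}P(\gamma),$$
and $P(\gamma)\neq0$ because $|\gamma|>\beta$. The $p_l$ are integers, so $E_{|\gamma|}(t_2\xi)$ is bounded along our sequence, where $t_2:=|t\gamma^{-r}P(\gamma)|$. Salem's argument now shows that $|\gamma|$ is a Pisot number too. In particular the minimal polynomial of $\gamma$ does not vanish at $\beta$. Applying it to $(a_k)$ in the same way, we find an algebraic $t_1>0$ such that $E_\beta(t_1\xi)$ is bounded.

By Lemma \ref{twobases}, $\beta$ and $|\gamma|=\varphi^2\beta$ are multiplicatively dependent. So $\beta$ is a rational power of $\varphi$, and all its conjugates over $\QQ(\sqrt5)$ have modulus $\beta$. Being a Pisot number, $\beta$ must lie in $\QQ(\sqrt5)$. As in Example \ref{exfib}, it is then an integer power of $\varphi$, and so is $q=\varphi\beta$. \qed

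\subsection{A sufficient condition for a density}\label{pdensity}

Let $\nu_\beta^v$ be the law of $X_\beta$ when the controls are independent with $\PP(u_k=1)=v$.

\begin{lemma}\label{transfer}
Let $\beta=q/\varphi\in(1,2)$. Assume that
\begin{itemize}
\item[(a)] $\nu_\beta^v$ has a density in $L^2$ for some $v\in(0,1/2)$;
\item[(b)] $\widehat\nu_\beta(\xi)=O((\log|\xi|)^{-c})$ as $|\xi|\to\infty$, for some $c>0$.
\end{itemize}
Then $\mu_q$ is absolutely continuous.
\end{lemma}

\begin{proof}
Put $\sigma:=4v(1-v)<1$. Since $1-\sigma y\geq(1-y)^\sigma$ on $[0,1]$,
$$|\widehat{\nu_\beta^v}(\xi)|^2=\prod_k\big(1-\sigma\sin^2(\pi\xi\beta^{-k})\big)\geq|\widehat\nu_\beta(\xi)|^{2\sigma}.$$
By (a) and (b), $\int_{|\xi|>R}|\widehat\nu_\beta|^2=O((\log R)^{-2c'})$ with $c':=c(1-\sigma)$. So $\nu_\beta$ has a compactly supported density $\psi\in L^2$. Plancherel's theorem with $R=|\delta|^{-1/2}$ and the Cauchy--Schwarz inequality give
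\begin{equation}\label{modulus}
\int|\psi(x+\delta)-\psi(x)|\,dx=O\big((\log(1/|\delta|))^{-c'}\big)\qquad(\delta\to0).
\end{equation}

Let $Y_n:=X_\beta+t\sum_{k<n}u_k\gamma^{-k}$. Given $u_0,\dots,u_{2n-1}$, both $\beta^{2n}Y_n$ and $\beta^{2n}Y_{2n}$ have densities that are translates of $\psi$. The two translations differ by $O(\beta^{2n}|\gamma|^{-n})=O((2/\varphi^2)^n)$. By (\ref{modulus}), the densities of $Y_n$ and $Y_{2n}$ are at distance $O(n^{-c'})$ in $L^1$. They therefore converge in $L^1$ along $n=2^j$. Since $Y_n\to Y$, the limit is a density for $Y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{density}]
Choose a rational $v\in(0,1/2)$ with $v^2+(1-v)^2<1/\beta$. Under this inequality, $\nu_\beta^v$ has an $L^2$ density in each of the following cases:
\begin{itemize}
\item $\beta$ lies outside a certain set of dimension zero \cite[Theorem 9.2]{Shm};
\item $\beta$ is algebraic, is not a Salem number, and is not a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$ \cite[Theorem B]{CFMZ2}.
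\end{itemize}
By the Erd\H os--Kahane theorem \cite{PSS}, $\widehat\nu_\beta$ has power decay outside another set of dimension zero. Lemma \ref{transfer} now gives the first claim.

Let $q$ be rational. The conjugate of $\beta$ in $\QQ(\sqrt5)$ is then $\gamma$, and $|\gamma|>2$. So $\beta$ falls under the second case and (a) holds.

For (b) we use a standard gap argument; compare \cite{BS}. Apply Lemma \ref{breaks} with $\theta=\beta$. The $y_j$ lie in a fixed lattice of $\QQ(\sqrt5)$ and are nonzero for $j\geq j_0$, where $j_0\geq1$ depends only on $\beta$. Their norms are then bounded away from zero. Both $y_j$ and its conjugate $\bar y_j$ are $O(\beta^j)$, and hence $|\bar y_j|\geq c\beta^{-j}$ for $j\geq j_0$.

If $[g,g')\subset[j_0,n-2]$ contains no break, then $\bar y_{g'}=\gamma^{g'-g}\bar y_g$. This gives $|\gamma|^{g'-g}=O(\beta^{g+g'})$, and so $g'=O(g)$. For large $n$ there are therefore at least $c\log n$ breaks. Since $|\widehat\nu_\beta(\xi)|\leq e^{-E_\beta(\xi)}$, Lemma \ref{breaks} yields (b).
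\end{proof}

\section{Conclusions}

Under fair random controls, the total length of the Fibonacci manipulator has the largest possible dimension for every scaling ratio except $q=\varphi^2$. The proof does not need to know where Bernoulli convolutions lose dimension, only how much they can lose. Theorem \ref{threshold} and Example \ref{exright} show that the conclusion depends on the rate of decay of the second term in Binet's formula, and that it fails for the even-indexed Fibonacci numbers.

Two questions remain open. The first is whether $\mu_q$ is absolutely continuous for every $q\in(\varphi,2\varphi)$ other than $\varphi^2$. A test case is $q=\varphi\tau_3$: the geometric model is singular there, while $\mu_q$ has dimension one and its Fourier transform vanishes at infinity. The second is to find, for a general rotation angle, the ratios at which the planar position of the end effector loses dimension.

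\end{document}
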